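\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Xop}{\mathfrak{X}}
\newcommand{\Ts}{\Theta^*}
\newcommand{\Th}{\widehat{\Theta}}
\newcommand{\Tt}{\widetilde{\Theta}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\fro}[1]{\|#1\|_F}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Low-rank matrix estimation at the parameter count:\\
sharp asymptotic risk for Gaussian designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k\times p$ matrix of rank $r$ has $d=r(k+p-r)$ free parameters. We study
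the estimation of such a matrix $\Ts$ from $N\ge(1+\delta)d$ standard Gaussian
projections, observed in Gaussian noise of variance $\nu^2$, where $\delta>0$
is fixed, $k\le p$ and $p\to\infty$. We prove that the minimax squared
Frobenius risk is $(1+o(1))\,\nu^2d/(N-d)$, uniformly in the rank and the
aspect ratio. This is the risk of linear regression with $d$ unknowns. A
polynomial-time estimator that knows neither $r$ nor $\nu$ attains this error
with high probability, up to an additive term
$\exp(-cp^{1/10})\fro{\Ts}^2$. Without noise, it therefore recovers any fixed
matrix to very high accuracy from $(1+\delta)d$ projections, whereas nuclear
norm minimization can need about $3d$. The bound extends to near low-rank
matrices as an oracle inequality with leading constant one. We also show that
the minimax risk of rank-$r$ Gaussian matrix denoising is $(1+o(1))\nu^2d$.
The key step is a monotonicity property of the free Fisher information of a
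signal-plus-noise matrix.
\end{abstract}

\section{Introduction}

A $k\times p$ matrix of rank $r$ is described by $d_r=r(k+p-r)$ parameters.
If they entered the model linearly, then the minimax risk from $N$ Gaussian
projections with noise variance $\nu^2$ would be $\nu^2d_r/(N-d_r-1)$, and
least squares would attain it. They do not enter linearly, because the row and
column spaces must be found from the data. For sparse vectors, the analogous
search for the support costs a logarithmic factor in the risk~\cite{DJ}. This
paper determines what the search costs for low-rank matrices.

The order of the risk has long been known. Negahban and Wainwright~\cite{NW}
bounded the error of nuclear norm regularization for exactly and approximately
low-rank matrices, and asked for matching lower bounds. Cand\`es and
Plan~\cite{CP} and Rohde and Tsybakov~\cite{RT} gave upper and lower bounds
that agree up to constant factors, once $N$ is a large enough multiple of
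$d_r$. The losses of the nuclear norm are real. For square matrices with $r/p$
small, it needs about $3d_r$ noiseless projections~\cite{DGM,ALMT}, although
$d_r+1$ of them determine a fixed matrix~\cite{ENP}. In the simpler denoising
model, Donoho and Gavish~\cite{DG} computed the minimax risk of singular value
thresholding, and bounded the minimax risk over all procedures from below by
the parameter count. Their two bounds differ by a factor of up to three.

There have been several indications that better is possible. For denoising at
fixed rank, the optimal nonlinear shrinkage of singular values is
known~\cite{SN,GD}. Romanov and Gavish~\cite{RG} used such shrinkage within
approximate message passing, and observed numerically a recovery threshold
close to $d_r$. For rank proportional to dimension, there is a Bayesian theory
under rotationally invariant priors, both for
denoising~\cite{BABP,TEKMZ,PBM} and for random
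projections~\cite{MTMKZ,XMZK}. For a Wishart prior, it places perfect recovery
at the parameter count~\cite{MTMKZ}. These results do not identify the worst
case over spectra. To our knowledge, neither the minimax constant nor the
existence of an efficient estimator for every low-rank matrix at
$N=(1+\delta)d_r$ has been established.

We settle both questions for Gaussian designs. Theorem~\ref{thm:main} shows
that a polynomial-time estimator matches least squares on the tangent space of
the rank-$r$ matrices at the unknown truth, up to a factor $1+o(1)$ and a
stretched-exponentially small multiple of $\fro{\Ts}^2$. It holds for every
matrix and for all $r$ with $N\ge(1+\delta)d_r$.
Theorem~\ref{thm:minimax} deduces the asymptotically exact minimax risk for
low-rank matrices, and also for a class of near low-rank matrices when
$N=o(kp)$. Corollary~\ref{cor:denoise} closes the gap left in~\cite{DG}.

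The proof has two parts. The first is a denoising inequality. When the rank is
proportional to the dimension, the amount of noise that spectral shrinkage can
remove is a rectangular version of Voiculescu's free Fisher
information~\cite{Voi}. We prove that it cannot decrease when the signal
acquires further singular values, each with a new row and column. The least
favorable signals are thus the infinitely strong ones, for which the problem is
linear. The second part transfers the denoising inequality to random
projections. The principle behind this transfer comes from approximate message
passing~\cite{DMM,DJM,BM,BMN}. We use a variant based on Gram--Schmidt
orthogonalization and sample splitting, which allows $N=o(kp)$ and a growing
number of iterations.

Section~\ref{sec:setup} describes the models and the estimator, and
Section~\ref{sec:results} states the results. Section~\ref{sec:proofs} gives
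the proofs, with five lemmas proved in the appendices.
Section~\ref{sec:discussion} discusses what remains open.

\paragraph{Notation:} By transposing if necessary, we assume $k\le p$. We write
$\sigma_1(\Theta)\ge\dots\ge\sigma_k(\Theta)$ for the singular values,
$\ip{\cdot}{\cdot}$ for the trace inner product, and $\fro{\cdot}$ and
$\op{\cdot}$ for the Frobenius and operator norms. For $1\le r\le k$, we set
\[
d_r=r(k+p-r)\ge rp,\qquad b_r(\Theta)=\sum_{i>r}\sigma_i^2(\Theta).
\]
Asymptotic statements refer to $p\to\infty$. Unless a particular sequence of
problems is specified, $o(1)$ denotes a term bounded by a null sequence that
depends at most on $\delta$.

\section{Background and problem set-up}\label{sec:setup}

\subsection{Observation models}

Our main model is the compressed sensing model of~\cite{NW}, in which
\begin{equation}\label{eq:model}
y_i=\ip{X_i}{\Ts}+\varepsilon_i,\qquad i=1,\dots,N.
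\end{equation}
The entries of the matrices $X_i\in\R^{k\times p}$ are $N(0,1)$, the noise
variables $\varepsilon_i$ are $N(0,\nu^2)$, and all are independent. We write
$\Xop(\Theta)=(\ip{X_i}{\Theta})_{i\le N}$. We also consider the denoising
model
\begin{equation}\label{eq:denoise}
Y=\Ts+\nu Z,
\end{equation}
where $Z\in\R^{k\times p}$ has independent $N(0,1)$ entries.

As a benchmark for~\eqref{eq:model}, suppose that an oracle supplied the
tangent space to the rank-$r$ matrices at the best rank-$r$ approximation of
$\Ts$. This space has dimension $d_r$, and the part of $\Ts$ outside it acts as
additional noise. Least squares on it has risk
\begin{equation}\label{eq:bench}
b_r(\Ts)+\frac{(\nu^2+b_r(\Ts))\,d_r}{N-d_r-1}
\;\approx\;\frac{\nu^2d_r+Nb_r(\Ts)}{N-d_r}.
\end{equation}

\subsection{Shrinkage rules}

For an odd function $g$ and a singular value decomposition
$Y=\sum_iy_iu_iv_i^T$, let $g(Y)=\sum_ig(y_i)u_iv_i^T$. In terms of the
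symmetric dilation
$\mathcal H(Y)=\big(\begin{smallmatrix}0&Y\\Y^T&0\end{smallmatrix}\big)$, we
have $g(\mathcal H(Y))=\mathcal H(g(Y))$. Symmetric matrices $A,B$ with
eigenpairs $(\lambda_i,u_i)$ and $(\lambda'_j,u'_j)$ satisfy
\begin{equation}\label{eq:lip}
\fro{f(A)-f(B)}^2=\sum_{i,j}|f(\lambda_i)-f(\lambda'_j)|^2\ip{u_i}{u'_j}^2 .
\end{equation}
Hence $Y\mapsto g(Y)$ has the same Lipschitz constant in Frobenius norm as the
scalar function $g$.

Let $\cG$ be the countable class of odd, compactly supported, $C^1$, piecewise
quadratic functions with finitely many rational breakpoints and rational
coefficients. Fix a list $g_1,g_2,\dots$ of all its members, such that $g_j$ is
$j$-Lipschitz, is supported in $[-j,j]$, and can be written down in time
polynomial in $j$. Any effective enumeration has these properties after enough
copies of the zero function are inserted. For a noise level $\tau>0$, define
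\[
\eta_j(Y;\tau)=Y-\tau\sqrt p\;g_j\Big(\frac{Y}{\tau\sqrt p}\Big),
\qquad 1\le j\le J:=\lceil\log p\rceil,
\]
and let $\eta_j(Y;0)=Y$. These maps are $(1+J)$-Lipschitz in $Y$.

\subsection{The estimator}\label{sec:alg}

Let $T=\lceil p^{1/10}\rceil$ and $m=\lfloor Np^{-1/5}\rfloor$. Set aside $2T$
batches of $m$ observations. The other $N_0=N-2Tm$ observations form the main
sample, with operator $\Xop_0$. The residual vector of a matrix $\Theta$ on a
set of observations has entries $y_i-\ip{X_i}{\Theta}$. In the Gram--Schmidt
procedure, a vector in the span of its predecessors is mapped to zero.

Starting from a fixed matrix $\Theta_0$, by default zero, do the following for
$t=0,\dots,T-1$.
\begin{enumerate}
\item Apply Gram--Schmidt to the residual vectors of $\Theta_0,\dots,\Theta_t$
on the main sample, obtaining $e_0,\dots,e_t$.
\item Apply Gram--Schmidt to their residual vectors on an unused batch. Let
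$\sqrt m\,\hat c\in\R^{t+1}$ be the coordinates of the residual vector of
$\Theta_t$ in the resulting system.
\item Set
$Y_t=\Theta_t+N_0^{-1/2}\,\Xop_0^*\big(\sum_{s\le t}\hat c_se_s\big)$ and
$\tau_t=\|\hat c\|_2/\sqrt{N_0}$.
\item Among $\Theta_t,\eta_1(Y_t;\tau_t),\dots,\eta_J(Y_t;\tau_t)$, let
$\Theta_{t+1}$ be a matrix with the shortest residual vector on another unused
batch.
\end{enumerate}
The output is $\Th=\Theta_T$. The procedure uses neither $r$ nor $\nu$. It
requires $T$ singular value decompositions and a number of real arithmetic
operations polynomial in $N$ and $p$. This is the sense in which we call it
polynomial-time.

\section{Main results and some consequences}\label{sec:results}

\subsection{Results for random projections}

Our first result says that $\Th$ attains the benchmark~\eqref{eq:bench} without
the oracle.

\begin{theorem}\label{thm:main}
For each $\delta>0$ there are constants $c>0$ and $p_0$ with the following
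property. Consider the model~\eqref{eq:model} with $p\ge p_0$, $\nu\ge0$ and
any fixed $\Ts\in\R^{k\times p}$. With probability at least
$1-\exp(-p^{1/10})$,
\begin{equation}\label{eq:main}
\fro{\Th-\Ts}^2\le(1+o(1))\,\frac{\nu^2d_r+Nb_r(\Ts)}{N-d_r}
+\exp(-cp^{1/10})\,\fro{\Ts-\Theta_0}^2
\end{equation}
for every $r\in\{1,\dots,k\}$ such that $N\ge(1+\delta)d_r$.
\end{theorem}

There is no assumption on the singular values of $\Ts$, and no relation is
imposed between $r$, $k$ and $p$. Taking $\nu=0$ and $\Theta_0=0$ gives the
following.

\begin{corollary}[Noiseless recovery]\label{cor:noiseless}
Let $p\ge p_0$, let $\Ts$ be a fixed matrix of rank at most $r$, and suppose
that we have $N\ge(1+\delta)d_r$ noiseless Gaussian projections. Then
$\fro{\Th-\Ts}^2\le\exp(-cp^{1/10})\fro{\Ts}^2$ with probability at least
$1-\exp(-p^{1/10})$.
\end{corollary}

We next show that the leading term of~\eqref{eq:main} is optimal. For $b\ge0$,
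define the minimax risk
\[
\mathfrak M(r,b)=\inf_{\Tt}\ \sup_{\Ts:\;b_r(\Ts)\le b}\E\fro{\Tt-\Ts}^2,
\]
where the infimum is over all estimators in the model~\eqref{eq:model}. The
case $b=0$ is the class of all matrices of rank at most $r$.

\begin{theorem}\label{thm:minimax}
Fix $\delta>0$, and let $\nu>0$.
\begin{enumerate}
\item[(a)] If $N\ge(1+\delta)d_r$, then for every $b\ge0$,
\[
\mathfrak M(r,b)\le(1+o(1))\,\frac{\nu^2d_r+Nb}{N-d_r}.
\]
\item[(b)] We have $\mathfrak M(r,0)\ge\nu^2d_r/(N-d_r-1)$ if $N\ge d_r+2$, and
$\mathfrak M(r,0)=\infty$ otherwise. In particular,
\[
\mathfrak M(r,0)=(1+o(1))\,\frac{\nu^2d_r}{N-d_r}
\qquad\text{whenever }N\ge(1+\delta)d_r .
\]
\item[(c)] Along any sequence with $N\ge(1+\delta)d_r$ and $N/(kp)\to0$, the
bound in (a) is an asymptotic equality for arbitrary $b\ge0$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remarks:} The classes in Theorem~\ref{thm:minimax} are
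unbounded. To remove the last term of~\eqref{eq:main} on them, the proof of (a)
uses a starting point that we do not know how to compute efficiently. From the
starting point zero, that term is already negligible whenever
$N\fro{\Ts}^2/\nu^2\le\exp(p^{1/20})$.

Theorem~\ref{thm:main} also covers the balls
$\sum_i\sigma_i^q(\Ts)\le R_q$, $0\le q\le1$, studied in~\cite{NW}. Let
$\lambda^2=\nu^2(k+p)/N$, and let $r$ be the number of singular values above
$\lambda$, or $r=1$ if there are none. If $(k+p)(1+R_q\lambda^{-q})=o(N)$, then
the first term of~\eqref{eq:main} is at most
$(1+o(1))(R_q\lambda^{2-q}+\lambda^2)$. We do not claim that this constant is
optimal for $q>0$.

\subsection{Results for denoising and multivariate regression}

The results above rest on the following property of the shrinkage rules.

\begin{proposition}\label{prop:shrink}
Uniformly over $1\le r\le k\le p$, $\Theta\in\R^{k\times p}$ and $\tau>0$,
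\[
\min_{j\le J}\E\fro{\eta_j(\Theta+\tau Z;\tau)-\Theta}^2
\le(1+o(1))\big(\tau^2d_r+b_r(\Theta)\big).
\]
\end{proposition}

The best rule depends on $\Theta$, but it can be selected from the data.

\begin{corollary}[Matrix denoising]\label{cor:denoise}
In the model~\eqref{eq:denoise} with $\nu$ known, there is a randomized
polynomial-time estimator $\Tt$ such that, uniformly in $k$ and $\Ts$,
\[
\E\fro{\Tt-\Ts}^2\le(1+o(1))\min_{1\le r\le k}\big\{\nu^2d_r+b_r(\Ts)\big\}.
\]
The minimax risk over matrices of rank at most $r$ is $(1+o(1))\nu^2d_r$,
uniformly in $1\le r\le k\le p$.
\end{corollary}

\noindent\textbf{Remarks:} Thus it is the lower bound of~\cite{DG} that is
sharp. Consider also the multivariate regression model $Y_a=\Ts x_a+W_a$,
$a\le n$, with $W_a\sim N(0,\nu^2I)$ and fixed covariates such that
$C=\sum_ax_ax_a^T$ is invertible. The statistic $\sum_aY_ax_a^TC^{-1/2}$ is
sufficient and has the law of $\Ts C^{1/2}+\nu Z$. So the minimax value of the
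prediction risk $n^{-1}\sum_a\E\|(\Tt-\Ts)x_a\|_2^2$ over rank-$r$ matrices is
$(1+o(1))\nu^2d_r/n$, for every such design.

\section{Proofs}\label{sec:proofs}

We first derive the two theorems from Proposition~\ref{prop:shrink}, and then
prove the proposition. We often use Gaussian concentration: an $L$-Lipschitz
function of a standard Gaussian vector exceeds its mean by $Lu$ with
probability at most $e^{-u^2/2}$.

\subsection{Proof of Theorem~\ref{thm:main}}

We may assume $N\ge d_1\ge p$. Call an event \emph{likely} if it fails with
probability at most $e^{-c'T^2}$ for large $p$, where $c'>0$ is an absolute
constant. We use $O(TJ)$ likely events, so they hold together with probability
at least $1-e^{-T}$.

Treat the noise as one more column of the design. Let $A$ be the standard
Gaussian $N_0\times(kp+1)$ matrix with rows $(X_i,\varepsilon_i/\nu)$ from the
main sample. If $\nu=0$, we use an independent Gaussian last column. Put
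\[
h_t=(\Ts-\Theta_t,\nu),\qquad x_t=\fro{\Ts-\Theta_t},\qquad
\text{so that}\quad\|h_t\|_2^2=x_t^2+\nu^2 .
\]
The residual vector of $\Theta_t$ on the main sample is $Ah_t$. Let
$f_0,f_1,\dots$ be the result of applying Gram--Schmidt to $h_0,h_1,\dots$. The
next lemma, proved in Appendix~\ref{app:cond}, is a form of Bolthausen's
conditioning argument~\cite{Bol,BM}.

\begin{lemma}\label{lem:cond}
On an enlarged probability space, there are independent standard Gaussian
vectors $\Gamma_0,\dots,\Gamma_{T-1}\in\R^{kp+1}$ for which it is likely that
\[
\|A^Te_s-\sqrt{N_0}\,f_s-\Gamma_s\|_2\le4T
\qquad\text{for all $s<T$ with $f_s\ne0$.}
\]
\end{lemma}

For a unit vector $\alpha\in\R^T$, let $Z(\alpha)\in\R^{k\times p}$ be
$\sum_s\alpha_s\Gamma_s$ with its last coordinate removed.

\paragraph{The matrix $Y_t$ is a noisy copy of $\Ts$.}
Let $F$ have the nonzero vectors among $f_0,\dots,f_t$ as columns, and write
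$h_t=Fc$. The augmented design $B$ of the batch in step 2 is independent of
$F$, so $BF$ is a standard Gaussian matrix. Let $BF=QR$ be its QR
decomposition. Almost surely $\hat c_s=0$ when $f_s=0$, and on the other
indices $\hat c=Rc/\sqrt m$. The diagonal entries of $R$ are $\chi$ variables
with between $m-T$ and $m$ degrees of freedom, and the entries above them are
$N(0,1)$. So it is likely that $\fro{R-\sqrt m\,I}\le2T^2$, in which case
\[
\|\hat c-c\|_2\le\frac{2T^2}{\sqrt m}\|h_t\|_2,\qquad
\tau_t=(1+o(1))\frac{\|h_t\|_2}{\sqrt N}.
\]
Let $\alpha_t=\hat c/\|\hat c\|_2$, padded with zeros. The matrix part of $Fc$
is $\Ts-\Theta_t$, so Lemma~\ref{lem:cond} gives
\begin{equation}\label{eq:copy}
\fro{Y_t-\Ts-\tau_tZ(\alpha_t)}\le\|\hat c-c\|_2+4T^{3/2}\tau_t
\le Cp^{3/10}\tau_t .
\end{equation}

\paragraph{Uniform control of the shrinkage rules.}
The pair $(\alpha_t,\tau_t)$ depends on the vectors $\Gamma_s$. As in the
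non-asymptotic analysis of Li and Wei~\cite{LW}, we deal with this by a bound
that is uniform over the coefficients. Define
\[
L_j(\alpha,\tau)=\tau^{-1}\fro{\eta_j(\Ts+\tau Z(\alpha);\tau)-\Ts}
\]
for unit vectors $\alpha$ and $\tau\in[e^{-T}/2,\,4]\cdot\|h_0\|_2/\sqrt N$.
For fixed arguments, $L_j$ is a $(1+J)$-Lipschitz function of the standard
Gaussian matrix $Z(\alpha)$. It therefore exceeds $(\E L_j^2)^{1/2}+(1+J)T$
with probability at most $e^{-T^2/2}$.

It is likely that $\|\Gamma_s\|_2\le2p$ for all $s$. Since $|g_j'(y)|\le J$ and
$|yg_j'(y)|\le J^2$, each $L_j$ is then $p^2$-Lipschitz in $(\alpha,\log\tau)$.
A $p^{-3}$-net of this parameter set has $e^{O(T\log p)}$ points. By a union
bound and Proposition~\ref{prop:shrink}, it is likely that for all $\alpha$,
$\tau$ and $r$,
\begin{equation}\label{eq:unif}
\min_{j\le J}\tau L_j(\alpha,\tau)
\le(1+o(1))\sqrt{\tau^2d_r+b_r(\Ts)}+CJT\tau .
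\end{equation}

\paragraph{The selection step.}
Let $\Delta_0,\dots,\Delta_J$ be the errors of the candidates in step 4. Let
$\Xop'$ and $\varepsilon'$ be the operator and the noise of the batch used
there, and let $\Pi$ project onto the span of the vectors $\Xop'(\Delta_j)$.
The selected index $\hat\jmath$ minimizes
$\|\Pi\varepsilon'-\Xop'(\Delta_j)\|_2$, so
\begin{equation}\label{eq:select}
\|\Xop'(\Delta_{\hat\jmath})\|_2
\le\min_j\|\Xop'(\Delta_j)\|_2+2\|\Pi\varepsilon'\|_2 .
\end{equation}
The batch is independent of the candidates. So it is likely that
$\|\Pi\varepsilon'\|_2\le2\nu T$, and that each $\|\Xop'(\Delta_j)\|_2$ is
within $2T\fro{\Delta_j}$ of $\sqrt m\fro{\Delta_j}$. Then
\begin{equation}\label{eq:select2}
x_{t+1}\le(1+\zeta)\min_j\fro{\Delta_j}+\zeta\nu,
\qquad\zeta=\frac{CT}{\sqrt m}=O\Big(\frac{p^{1/5}}{\sqrt N}\Big).
\end{equation}

\paragraph{Conclusion.}
Since $\Theta_t$ is a candidate, \eqref{eq:select2} gives
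$\|h_{t+1}\|_2\le(1+2\zeta)\|h_t\|_2$. As $T\zeta=o(1)$, we have
$\|h_{t'}\|_2\le2\|h_t\|_2$ whenever $t\le t'\le T$.

Suppose first that $\|h_t\|_2\le e^{-T}\|h_0\|_2$ for some $t$. Then
$\nu\le e^{-T}\|h_0\|_2$, so $\|h_0\|_2^2\le2x_0^2$ and
$x_T^2\le8e^{-2T}x_0^2$, which proves~\eqref{eq:main}.

Otherwise, \eqref{eq:unif} applies at every step. Combine it
with~\eqref{eq:copy}, the Lipschitz property of $\eta_j$,
and~\eqref{eq:select2}. The additive errors total
$O(Jp^{3/10}\tau_t)=o(\tau_t\sqrt{d_r})$, because $d_r\ge p$. Hence, for some
$\epsilon=o(1)$ and all $t$ and $r$,
\[
x_{t+1}^2\le(1+\epsilon)\Big[\frac{d_r}{N}(x_t^2+\nu^2)+b_r(\Ts)\Big].
\]
When $N\ge(1+\delta)d_r$, iterating gives
\[
x_T^2\le\Big(\frac{1+\epsilon}{1+\delta}\Big)^Tx_0^2
+\frac{1+\epsilon}{1-\epsilon/\delta}\cdot\frac{\nu^2d_r+Nb_r(\Ts)}{N-d_r},
\]
as required. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{sec:minimax}

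\paragraph{Upper bound.}
Let $s^2=\nu^2/N+b$, which is at most the claimed risk. We need a crude
preliminary estimator, constructed in Appendix~\ref{app:pilot}.

\begin{lemma}\label{lem:pilot}
Let $N\ge(1+\delta)d_r$, with $p$ large. There are a constant $C=C(\delta)$ and
an estimator $\Tt$ such that $\Prob[\fro{\Tt-\Ts}\ge Rs]\le R^{-8}$ for all
$R\ge p^C$ and all $\Ts$ with $b_r(\Ts)\le b$.
\end{lemma}

We cannot start the iteration at $\Tt$, since it depends on the data. Random
rounding, in the manner of~\cite{ILPS}, removes this dependence. Let
$K=\exp(p^{1/20})$, and partition $\R^{k\times p}$ into cubes of side $Ks$ by a
uniformly shifted grid. Run the procedure of Section~\ref{sec:alg} from the
center of the cube containing $\Tt$. Then project the output onto the ball of
radius $K^{1/4}s$ around $\Tt$.

The matrices $\Tt$ and $\Ts$ lie in different cubes with probability at most
$p\,\E\fro{\Tt-\Ts}/(Ks)\le p^{O(1)}/K$. The center of the cube containing
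$\Ts$ is independent of the data and is within $pKs$ of $\Ts$.
Theorem~\ref{thm:main} applies to this starting point, and the last term
of~\eqref{eq:main} is then $o(s^2)$. Moreover, the ball contains $\Ts$ except
with probability $K^{-2}$. So the squared error obeys the claimed bound outside
an event of probability $p^{O(1)}/K$.

On that event, the error is at most $K^{1/4}s+\fro{\Tt-\Ts}$. By
Lemma~\ref{lem:pilot} and the Cauchy--Schwarz inequality, the event contributes
at most $p^{O(1)}K^{-1/2}s^2=o(s^2)$ to the risk. Averaging over the shift
gives a non-randomized estimator whose risk is no larger. This proves (a).

\paragraph{Lower bounds.}
Let $D=(k-r)(p-r)$, and consider the matrices
\[
\Ts=\begin{pmatrix}MI_r+P&Q\\R&R(MI_r+P)^{-1}Q+\theta\end{pmatrix},
\qquad u=(P,Q,R)\in[-L,L]^{d_r},\quad\fro\theta^2\le b.
\]
For large $M$ they are well defined and satisfy $b_r(\Ts)\le b$. Subtract the
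known contribution of $MI_r$, and let $M\to\infty$. The nonlinear block tends
to zero uniformly. The experiment therefore converges in total variation to the
linear model $y=W_1u+W_2\theta+\varepsilon$, where $W=(W_1,W_2)$ is a standard
Gaussian $N\times(d_r+D)$ matrix. The parameters are bounded, so we may
restrict to bounded estimators. It follows that $\mathfrak M(r,b)$ is at least
any Bayes risk for $(u,\theta)$ in this linear model.

Give the coordinates of $u$ independent priors with density
$L^{-1}\cos^2(\pi u_i/2L)$, whose Fisher information is $\pi^2/L^2$. The van
Trees inequality~\cite{GL} bounds the Bayes risk, given $W$, from below by the
trace of the inverse of the sum of the model and prior information matrices.
For $b=0$, letting $L\to\infty$ gives
$\mathfrak M(r,0)\ge\nu^2\,\E\tr(W_1^TW_1)^{-1}$. The expectation equals
$d_r/(N-d_r-1)$ if $N\ge d_r+2$, and is infinite otherwise. This proves (b).

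For (c), let $b>0$. Since $rp\le N=o(kp)$, we have $N=o(D)$. As the prior
density of $\theta$, take the square of the first Dirichlet eigenfunction of
the ball of radius $\sqrt b$ in $\R^D$. The eigenvalue is
$(1+o(1))D^2/(4b)$, so the prior information is $\kappa^{-1}I_D$ with
$\kappa=(1+o(1))b/D$. Letting $L\to\infty$ gives
\[
\mathfrak M(r,b)\ge
\E\tr\big(\nu^{-2}W^TW+\operatorname{diag}(0,\kappa^{-1}I_D)\big)^{-1}.
\]
The first diagonal block of this inverse is
$(W_1^T(\nu^2I+\kappa W_2W_2^T)^{-1}W_1)^{-1}$. The least eigenvalue of
$W_2W_2^T$ has mean at least $(\sqrt D-\sqrt N)^2$. By independence, the
expected trace of the block is at least
$(1-o(1))(\nu^2+b)d_r/(N-d_r-1)$. The inverse acts as multiplication by
$\kappa$ on the vectors $(0,\theta)$ with $W_2\theta=0$. So the second block
has trace at least $\kappa(D-N)=(1-o(1))b$. Adding the two bounds proves (c).
\qed

\subsection{Proof of Proposition~\ref{prop:shrink}}

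By scaling, take $\tau=p^{-1/2}$. Write
\[
W=Z/\sqrt p,\qquad Y=\Theta+W,\qquad
\mathcal R(g)=\E\fro{W-g(Y)}^2,\qquad\Lambda=d_r/p+b_r(\Theta)\ge1 .
\]
Thus $\mathcal R(g)$ is the risk of $Y-g(Y)$. We prove the following claim: for
every $\epsilon\in(0,1)$ and every sequence of problems with $p\to\infty$,
there are a subsequence and a fixed $g\in\cG$ with
$\limsup\mathcal R(g)/\Lambda\le1+2\epsilon$. Each $g\in\cG$ is eventually
among $g_1,\dots,g_J$, so the proposition follows by contradiction. After
passing to a subsequence, $k/p\to\beta\in[0,1]$, and $\Lambda/p$ either tends
to zero or is bounded away from zero.

\paragraph{Case 1: $\Lambda=o(p)$.}
Here the singular values of $\Theta$ do not interact. The following lemma is
proved in Appendix~\ref{app:add}.

\begin{lemma}\label{lem:add}
Let $g\in\cG$ and $k/p\to\beta$. There is a function $\ell$ on $(0,\infty)$
with the following property. For any matrices $\Theta'$ of rank $r'=o(p)$ and
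any fixed $a>0$,
\[
\Big|\fro{g(\Theta'+W)-g(W)}^2-\sum_{i\le r'}\ell(\sigma_i(\Theta'))\Big|
\le ar'
\]
except on an event whose probability is exponentially small in $p$.
\end{lemma}

Let $y_+=1+\sqrt\beta$. The optimal rule for fixed rank~\cite{SN,GD} is
\[
\eta_*(y)=y^{-1}\sqrt{(y^2-1-\beta)^2-4\beta}\quad\text{for }y>y_+,
\]
with $\eta_*=0$ on $[0,y_+]$. It is continuous, and $\eta_*(y)-y\to0$ as
$y\to\infty$. We can therefore choose $\kappa\in(0,1)$ and $g\in\cG$ such that
$\eta(y)=y-g(y)$ vanishes on $[0,y_++2\kappa]$ and
\[
|\eta-\eta_*|\le\min\{\eta_*,\epsilon\}\quad\text{on }[0,\infty).
\]
Since $g$ is bounded, events of exponentially small probability contribute
$o(1)$ to $\mathcal R(g)$. We may thus assume $\op W\le y_++\kappa$. Then
$g(W)=W$, and $g(\Theta'+W)-g(W)=\Theta'-\eta(\Theta'+W)$ for every $\Theta'$.

To identify $\ell$, let $\Theta'$ have a single fixed singular value $\sigma$.
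We use the known limits for the top singular triple $(y_1,\hat u,\hat v)$ of
$\Theta'+W$~\cite{BGN,GD}. If $\sigma\le\beta^{1/4}$, then $y_1\to y_+$.
Otherwise,
\[
y_1\to y_\sigma:=\sqrt{(\sigma+1/\sigma)(\sigma+\beta/\sigma)},\qquad
\hat u^T\Theta'\hat v\to\eta_*(y_\sigma).
\]
For $\beta=0$, these limits follow directly from
$\op{(\Theta'+W)(\Theta'+W)^T-\Theta'\Theta'^T-I}\to0$. All other singular
values are at most $\op W$. Hence $\ell(\sigma)=\sigma^2$ in the first case,
and $\ell(\sigma)=\sigma^2-\eta_*(y_\sigma)^2+(\eta-\eta_*)(y_\sigma)^2$ in the
second. With $x=\sigma^2$,
\[
\sigma^2-\eta_*(y_\sigma)^2
=\frac{(1+\beta)x^3+3\beta x^2-\beta^2}{x^3+(1+\beta)x^2+\beta x}\le1+\beta .
\]
In both cases, then,
\begin{equation}\label{eq:ell}
\ell(\sigma)\le\min\{\sigma^2,\,1+\beta+\epsilon^2\}.
\end{equation}

It remains to treat the small singular values of $\Theta$, of which there may
be many. Let $\Theta^{x}$ be the part of $\Theta$ with singular values above
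$x$. For $x\le1$, its rank is at most $\Lambda/x^2$. Fix $a\in(0,\kappa)$ and
let $Y'=\Theta^a+W$. By Weyl's inequality, $\eta(Y)$ and $\eta(Y')$ have rank
at most $\Lambda/\kappa^2$. The function $g$ is a uniform limit of linear
combinations of resolvents $(z-\cdot)^{-1}$, $z\notin\R$, and these are
Lipschitz in operator norm. So $\op{\eta(Y)-\eta(Y')}\le\varpi(a)$, where
$\varpi(a)\to0$ as $a\to0$, uniformly in the dimensions. This gives
\[
\fro{\eta(Y)-\eta(Y')}^2\le2\varpi(a)^2\Lambda/\kappa^2 .
\]
Both $\Theta^a$ and $\Theta^\kappa$ are orthogonal to $\Theta-\Theta^a$, so
\[
\fro{\eta(Y')-\Theta}^2=\fro{\eta(Y')-\Theta^a}^2+\fro{\Theta-\Theta^a}^2
-2\ip{\eta(Y')-\Theta^\kappa}{\Theta-\Theta^a}.
\]
The matrix $\eta(Y')-\Theta^\kappa=(\Theta^a-\Theta^\kappa)+W-g(Y')$ has
bounded operator norm and rank at most $2\Lambda/\kappa^2$. The inner product
is therefore $O(a\Lambda/\kappa^2)$. Apply Lemma~\ref{lem:add}
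and~\eqref{eq:ell} to $\Theta^a$. For $a$ small enough and $p$ large, we obtain
\[
\mathcal R(g)\le\sum_i\min\{\sigma_i^2(\Theta),1+\beta+\epsilon^2\}
+\epsilon\Lambda
\le r(1+\beta+\epsilon^2)+b_r(\Theta)+\epsilon\Lambda .
\]
Since $r\le\Lambda=o(p)$, we have $d_r/p=r(1+\beta+o(1))$. The claim follows.

\paragraph{Case 2: $\liminf\Lambda/p>0$.}
Now an additive error $o(p)$ is harmless, and we can pass to limiting spectra.
Fix $\gamma\ge0$, and let $\mu$ be a measure on $[0,\infty)$ of mass at most
$1-\gamma$. Put $S(w)=\int(w-\sigma^2)^{-1}d\mu(\sigma)$. For $\im z\ge0$, a
\emph{solution at $z$} is a pair $\omega=(\omega_1,\omega_2)$ with positive
imaginary parts such that
\begin{equation}\label{eq:sub}
\omega_1=\omega_2-\gamma/z,\qquad
\omega_2\big(1+S(\omega_1\omega_2)\big)=z .
\end{equation}
Terms with a factor $\gamma$ are omitted when $\gamma=0$, and only then do we
allow $z=0$. For a measure $\rho$ on $[0,\infty)$, define
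\[
\mathcal J_\rho(g)=2\iint\frac{yg(y)-y'g(y')}{y^2-y'^2}\,d\rho(y)\,d\rho(y')
+2\gamma\int\frac{g(y)}y\,d\rho(y)-\int g^2\,d\rho .
\]

\begin{lemma}\label{lem:limit}
Let $\Theta'$ and $W'$ be $k'\times p'$ matrices with $k'\le p'\le p$, where
$\Theta'$ is deterministic and $W'$ has independent $N(0,1/p)$ entries. Suppose
that $(p'-k')/p\to\gamma$, and that
$p^{-1}\sum_{i\le k'}\delta_{\sigma_i(\Theta')}\to\mu$ vaguely on $[0,\infty)$.
\begin{enumerate}
\item[(a)] The measures $p^{-1}\sum_{i\le k'}\delta_{\sigma_i(\Theta'+W')}$
converge vaguely, in probability, to a measure $\rho$. For $\im z>0$, the
unique solution of~\eqref{eq:sub} has
$\omega_2=z-\int z(z^2-y^2)^{-1}d\rho(y)$.
\item[(b)] For $y>0$ there is at most one solution at $y$. Let
$v(y)=\im\omega_2$ if there is one, and $v(y)=0$ otherwise. Then $\rho$ has
density $2v/\pi$, and
\[
\sup_{g\in\cG}\mathcal J_\rho(g)=\Phi(\mu):=
\frac8{3\pi}\int_0^\infty v^3\,dy+\gamma^2\int y^{-2}\,d\rho(y).
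\]
\end{enumerate}
\end{lemma}

Part (a) is the law of Dozier and Silverstein~\cite{DS}, and formulas like (b)
are known in the Bayesian theory~\cite{Voi,TEKMZ,PBM}. We give a proof in
Appendix~\ref{app:limit}, since we must allow mass to escape to infinity. The
new ingredient is the next lemma, proved in Appendix~\ref{app:mono}.

\begin{lemma}[Monotonicity]\label{lem:mono}
Let $\mu_0$ and $\mu$ be two limits as in Lemma~\ref{lem:limit}, with the same
$\gamma$. If $\mu-\mu_0$ is a nonnegative measure, then
$\Phi(\mu)\ge\Phi(\mu_0)$.
\end{lemma}

Let $\gamma=1-\beta$. Pass to a subsequence along which $(k-r)/p\to a$ and
$b_r(\Theta)/p\to b\in[0,\infty]$, and along which, vaguely,
\[
p^{-1}\sum_{i\le k}\delta_{\sigma_i(\Theta)}\to\mu,\qquad
p^{-1}\sum_{r<i\le k}\delta_{\sigma_i(\Theta)}\to\mu_0\le\mu .
\]
Since $d_r=kp-(k-r)(p-r)$, we have $\Lambda/p\to\beta-a(a+\gamma)+b$. If
$b\ge a(a+\gamma)$, then $g=0$ proves the claim, because $\mathcal R(0)=k$. So
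assume $b<a(a+\gamma)$.

Stein's identity gives
$\mathcal R(g)=k+\E\fro{g(Y)}^2-(2/p)\,\E\operatorname{div}g(Y)$. In terms of
the singular values $y_i$ of $Y$, the divergence is~\cite{CST}
\[
\operatorname{div}g(Y)=\sum_i\Big[g'(y_i)+(p-k)\frac{g(y_i)}{y_i}\Big]
+\sum_{i\ne j}\frac{y_ig(y_i)-y_jg(y_j)}{y_i^2-y_j^2}.
\]
The kernel in the last sum equals
\begin{equation}\label{eq:kernel}
\frac12\Big[\frac{g(y)-g(y')}{y-y'}+\frac{g(y)+g(y')}{y+y'}\Big].
\end{equation}
For $g\in\cG$, it is continuous and vanishes at infinity. Hence
$\mathcal R(g)/p\to\beta-\mathcal J_\rho(g)$ by Lemma~\ref{lem:limit}(a). By
part (b), we can choose $g$ to make this limit arbitrarily close to
$\beta-\Phi(\mu)$.

Now write $Y$ in the singular bases of $\Theta$, and delete its first $r$ rows
and columns. Lemma~\ref{lem:limit} applies to the remaining matrix, with the
same $\gamma$ and the limit $\mu_0$. The expected squared Frobenius norm of
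this matrix, divided by $p$, tends to $a(a+\gamma)+b$. So the corresponding
measure $\rho_0$ has mass $a$, and $\int y^2d\rho_0\le a(a+\gamma)+b$. Take
$1$-Lipschitz functions in $\cG$ that equal $y$ on longer and longer intervals.
By dominated convergence,
\[
\Phi(\mu_0)\ge2a^2+2\gamma a-\int y^2d\rho_0\ge a(a+\gamma)-b .
\]
Lemma~\ref{lem:mono} now yields
$\beta-\Phi(\mu)\le\beta-a(a+\gamma)+b=\lim\Lambda/p$. This limit is positive,
so the claim follows. \qed

\subsection{Proof of Corollary~\ref{cor:denoise}}

Let $Z'$ be an independent copy of $Z$, and let $a=p^{-1/4}$. The matrices
$Y'=Y+a\nu Z'$ and $Y''=Y-\nu Z'/a$ are independent. Among the candidates
$\eta_j(Y';\nu\sqrt{1+a^2})$, with errors $\Delta_j$, let $\Tt$ be the closest
to $Y''$. As in~\eqref{eq:select},
\[
\fro{\Tt-\Ts}\le\min_j\fro{\Delta_j}+2\fro{\Pi(Y''-\Ts)},
\]
where $\Pi$ projects onto the span of the $\Delta_j$. The last norm has second
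moment at most $J\nu^2(1+\sqrt p)=o(\nu^2d_r)$, so
Proposition~\ref{prop:shrink} gives the upper bound. The lower bound
$\nu^2d_r$, which is due to~\cite{DG}, also follows from the argument of
Section~\ref{sec:minimax} with the identity as design. \qed

\section{Discussion}\label{sec:discussion}

Under a Gaussian design with $N\ge(1+\delta)d_r$, estimating a rank-$r$ matrix
is asymptotically no harder than a linear regression with $d_r$ unknowns. Over
a very wide range of signal strengths, this remains true for polynomial-time
estimators. The larger sample size and error of the nuclear norm thus come from
the relaxation and not from the problem.

The results have limits. Proposition~\ref{prop:shrink} is proved by
compactness, so the $o(1)$ terms are uniform but carry no rate. The list of
shrinkage rules was chosen for ease of analysis, and we make no claim about
performance in moderate dimensions. Corollary~\ref{cor:noiseless} concerns each
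fixed matrix, and not all matrices simultaneously. Finally, Gaussianity is used
throughout the proofs. It would be interesting to remove it, to find the exact
constant over the balls $\sum_i\sigma_i^q\le R_q$ with $q>0$, and to decide
whether the parameter count also governs the autoregressive model
of~\cite{NW} when the rank grows.

\appendix

\section{Proof of Lemma~\ref{lem:cond}}\label{app:cond}

Let $\mathcal F_t$ be generated by all the batches and by
$(Af_s,A^Te_s,\Gamma_s)$ for $s<t$. Then $\Theta_t$ and $f_t$ are
$\mathcal F_t$-measurable. Let $P_t$ and $Q_t$ be the projections onto the
orthogonal complements of $\{e_s\}_{s<t}$ and $\{f_s\}_{s<t}$. We show by
induction that $Af_s\in\operatorname{span}(e_0,\dots,e_s)$ for $s<t$, and that,
given $\mathcal F_t$, the matrix $P_tAQ_t$ is standard Gaussian as a map
between the ranges of $Q_t$ and $P_t$.

If $f_t=0$, then $e_t=0$, and we let $\Gamma_t$ be a new independent Gaussian
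vector. Otherwise, $P_tAf_t$ is conditionally standard Gaussian in the range of
$P_t$, and is independent of $P_tAQ_{t+1}$. Since
$P_tAh_t=\ip{h_t}{f_t}P_tAf_t$ with $\ip{h_t}{f_t}>0$, we have
$P_tAf_t=\chi_te_t$, where $\chi_t=\|P_tAf_t\|_2$. The rest of $Af_t$ is
$\mathcal F_t$-measurable.

Given also $Af_t$, the vector $Q_{t+1}A^Te_t$ is therefore standard Gaussian in
the range of $Q_{t+1}$, and is independent of $P_{t+1}AQ_{t+1}$. This completes
the induction. Define $\Gamma_t$ by adding to $Q_{t+1}A^Te_t$ an independent
standard Gaussian vector $\Gamma_t'$ in $\operatorname{span}(f_0,\dots,f_t)$.
Then $\Gamma_t$ is standard Gaussian given $\mathcal F_t$.

We have $\ip{A^Te_t}{f_s}=0$ for $s<t$, and $\ip{A^Te_t}{f_t}=\chi_t$. Hence
$A^Te_t=\chi_tf_t+\Gamma_t-\Gamma_t'$. Here $\chi_t$ has between $N_0-T$ and
$N_0$ degrees of freedom, and $\|\Gamma_t'\|_2$ has at most $T$. So it is
likely that $|\chi_t-\sqrt{N_0}|\le2T$ and $\|\Gamma'_t\|_2\le2T$ for all $t$.
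\qed

\section{Proof of Lemma~\ref{lem:pilot}}\label{app:pilot}

We first show that, for $R\ge1$, any set of matrices of rank at most $r$ within
a ball of radius $2Rs$ has an $s$-net of size at most $(p^{C_0}R)^{d_r}$, where
$C_0$ is an absolute constant. By density, it suffices to consider rank exactly
$r$. Move an $r\times r$ submatrix $P$ of largest absolute determinant to the
top left, so that the matrix is
$\big(\begin{smallmatrix}P&Q\\V&VP^{-1}Q\end{smallmatrix}\big)$. There are at
most $p^{2r}$ possible positions for $P$. By Cramer's rule, the entries of
$VP^{-1}$ and $P^{-1}Q$ are at most one in absolute value. For two matrices
with the same position, put $E=VP^{-1}$ and $F=P'^{-1}Q'$. Then
\[
VP^{-1}Q-V'P'^{-1}Q'=E(Q-Q')+E(P'-P)F+(V-V')F .
\]
So for each position, the matrix is an $O(p^2)$-Lipschitz function of its $d_r$
entries $(P,Q,V)$. Covering a ball in $\R^{d_r}$ gives the net.

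Let $\Pi$ project onto the range of $\Xop$, which has dimension at most $p^2$.
From a countable dense set of matrices of rank at most $r$, choose $\Tt$ so
that $\|\Pi y-\Xop(\Tt)\|_2$ is within $s\sqrt N$ of its infimum. Let
$\Theta^\circ$ be a best rank-$r$ approximation of $\Ts$, so that
$\fro{\Ts-\Theta^\circ}\le s$. Then
\[
\|\Xop(\Tt-\Theta^\circ)\|_2\le2\|\Pi\varepsilon\|_2+2s\op\Xop+s\sqrt N .
\]
Define $a>0$ by $(1-a)(1+\delta)=1+\delta/2$, and let $R\ge p^C$ with $C$
large. Except with probability $R^{-10}$, we have
$\|\Pi\varepsilon\|_2\le\nu R^a$ and $\op\Xop\le\sqrt NR^a$.

Suppose in addition that $Rs\le\fro{\Tt-\Theta^\circ}\le2Rs$. Take an $s$-net
of the matrices of rank at most $r$ in this shell. Some point $\Theta$ of the
net then has $\|\Xop(\Theta-\Theta^\circ)\|_2\le6s\sqrt NR^a$. Since
$\Prob[\chi_N\le x\sqrt N]\le(\sqrt e\,x)^N$, this has probability at most
\[
(p^{C_0}R)^{d_r}(10R^{a-1})^N
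\le\big(10^{1+\delta}p^{C_0}R^{-\delta/2}\big)^{d_r}\le R^{-10}.
\]
Summing over dyadic values of $R$ proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:add}}\label{app:add}

Let $H_0=\mathcal H(W)$ and $H_1=\mathcal H(\Theta'+W)=H_0+U\Sigma U^T$. Here
the $2r'$ orthonormal columns of $U$ are the left and right singular vectors of
$\Theta'$, padded with zeros, and
$\Sigma=\bigoplus_i\sigma_i(\Theta')
\big(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\big)$.
For $z\notin\R$, let $R_j(z)=(z-H_j)^{-1}$. Then
\begin{equation}\label{eq:wood}
R_1(z)-R_0(z)=R_0(z)U\big(\Sigma^{-1}-U^TR_0(z)U\big)^{-1}U^TR_0(z).
\end{equation}
When $\op W\le3$, the imaginary part of $U^TR_0(z)U$ is definite, with
eigenvalues of modulus at least $|\im z|/(|z|+3)^2$. So the inverse
in~\eqref{eq:wood} is bounded uniformly in $\Sigma$.

Let $\Psi$ be either $R_0(z)$ or $R_0(z)R_0(z')$. By orthogonal invariance,
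$\E\Psi=\operatorname{diag}(m_1I_k,m_2I_p)$. The scalars $m_1,m_2$ converge by
the Marchenko--Pastur law; when $\beta=0$, all singular values of $W$ tend to
one. For unit vectors $x,x'$, the function $x^T\Psi x'$ is Lipschitz in $W$,
with a constant depending only on $z$ and $z'$. Gaussian concentration and a
net of size $e^{O(r')}=e^{o(p)}$ show that $\op{U^T(\Psi-\E\Psi)U}$ exceeds any
fixed positive number with exponentially small probability.

Let $f$ be a finite linear combination of the functions $(z-\cdot)^{-1}$.
By~\eqref{eq:wood}, $\fro{f(H_1)-f(H_0)}^2$ is a finite sum of traces of
products of bounded $2r'\times2r'$ matrices. Replacing each $U^T\Psi U$ by its
limit changes these traces by $o(r')$, and makes the products block diagonal
with $2\times2$ blocks. Hence
\begin{equation}\label{eq:addf}
\fro{f(H_1)-f(H_0)}^2=2\sum_{i\le r'}\ell_f(\sigma_i(\Theta'))+o(r')
\end{equation}
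in the sense of the lemma, where $2\ell_f(\sigma)$ is the limit in the rank-one
case.

For $C^1$ functions on the circle $\R\cup\{\infty\}$, let
$\|f\|_*=\sup_x(1+x^2)|f'(x)|$. Then
$|f(x)-f(x')|\le C\|f\|_*\,|(i-x)^{-1}-(i-x')^{-1}|$. By~\eqref{eq:lip},
\[
\fro{f(H_1)-f(H_0)}\le C\|f\|_*\fro{R_1(i)-R_0(i)}\le C'\|f\|_*\sqrt{r'} .
\]
In particular, $f\mapsto\ell_f(\sigma)^{1/2}$ is a seminorm bounded by
$C'\|f\|_*$, uniformly in $\sigma$. Trigonometric polynomials on the circle are
dense for $\|\cdot\|_*$. Up to constants, they are combinations of powers of
$(\pm i-x)^{-1}$, and these powers are limits of divided differences of
$(z-x)^{-1}$ in $z$. So~\eqref{eq:addf} extends by continuity to $f=g$. Finally,
$\fro{g(H_1)-g(H_0)}^2=2\fro{g(\Theta'+W)-g(W)}^2$. \qed

\section{Proof of Lemma~\ref{lem:limit}}\label{app:limit}

\paragraph{Properties of solutions.}
Write $w=\omega_1\omega_2$, which lies outside $[0,\infty)$. A solution
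of~\eqref{eq:sub} also satisfies
\begin{equation}\label{eq:sub2}
\omega_1(1+S(w))+\gamma/\omega_2=z .
\end{equation}
Let $\omega$ and $\tilde\omega$ be solutions at $z$ and $\tilde z$, and set
$I_j=\int\sigma^j(w-\sigma^2)^{-1}(\tilde w-\sigma^2)^{-1}d\mu$. Subtracting
the equations gives
\begin{equation}\label{eq:diff}
\omega-\tilde\omega=M(\omega-\tilde\omega)+(z-\tilde z)\mathbf 1,\qquad
M=\begin{pmatrix}
I_2&\omega_1\tilde\omega_1I_0+\gamma/(\omega_2\tilde\omega_2)\\
\omega_2\tilde\omega_2I_0&I_2\end{pmatrix},
\end{equation}
where $\mathbf 1=(1,1)^T$. The same identity holds with
$(\tilde\omega,\tilde z)=(\bar\omega,\bar z)$. In that case $M$ is a matrix $K$
with nonnegative entries, and $\im\omega=K\im\omega+(\im z)\mathbf 1$. Since
$\im\omega_1\ge\im\omega_2$, the second row gives
\begin{equation}\label{eq:unit}
K_{21}+K_{22}=\int\frac{|\omega_2|^2+\sigma^2}{|w-\sigma^2|^2}\,d\mu\le1 .
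\end{equation}
If $z$ is real, then $\im\omega_1=\im\omega_2$, so both rows of $K$ sum to one.
As $K_{11}=K_{22}$, the matrix $K$ is then doubly stochastic.

By~\eqref{eq:unit} and the Cauchy--Schwarz inequality, $M_{21}+M_{22}=1$ would
force $\omega_2/(w-\sigma^2)$ and $\tilde\omega_2/(\tilde w-\sigma^2)$ to be
complex conjugates for $\mu$-almost every $\sigma$. This is impossible, because
$\omega_2/(w-\sigma^2)=(\omega_1-\sigma^2/\omega_2)^{-1}$ always has negative
imaginary part. So $M_{21}+M_{22}\ne1$. When $z=\tilde z$, the two coordinates
of $\omega-\tilde\omega$ are equal, and~\eqref{eq:diff} shows that solutions
are unique. When $\tilde\omega=\omega$, the number $1-M_{21}-M_{22}$ is the
derivative in $\omega_2$ of the second equation of~\eqref{eq:sub}, after
$\omega_1$ is eliminated. By the implicit function theorem, solutions persist
and vary smoothly with the parameters.

The Cauchy--Schwarz inequality also gives
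\begin{equation}\label{eq:bound}
|z-\omega_2|=|\omega_2S(w)|\le1 .
\end{equation}
For real $z$, the first row of $K$ and~\eqref{eq:sub2} give
$|z-\omega_1|\le1$ in the same way. A solution at $y>0$ therefore requires
$y\ge\gamma/2$.

\paragraph{Part (a).}
Fix $z$ with $\im z>0$, and let $R=(z-\mathcal H(\Theta'+W'))^{-1}$. Let $G_1$
and $G_2$ be the traces of its two diagonal blocks, divided by $p$. Then
$G_2-G_1=(p'-k')/(pz)$. The Gaussian Poincar\'e inequality gives
$\operatorname{var}G_j=O(p^{-2})$. Gaussian integration by parts then gives
\[
\E[\mathcal H(W')R]
=\operatorname{diag}\big((\E G_2)I_{k'},(\E G_1)I_{p'}\big)\,\E R+O(1/p)
\]
in operator norm. These estimates use only $\op R\le1/\im z$, so they are
uniform in $\Theta'$. Put $\omega_1=z-\E G_2$ and $\omega_2=z-\E G_1$, whose
imaginary parts are at least $\im z$. It follows that
\[
\E R=\big(\operatorname{diag}(\omega_1I,\omega_2I)
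-\mathcal H(\Theta')\big)^{-1}+O(1/p).
\]
Taking the trace of the first block yields
$z-\omega_2=p^{-1}\sum_i\omega_2/(\omega_1\omega_2-\sigma_i^2(\Theta'))+O(1/p)$.
The summand vanishes as $\sigma_i\to\infty$, so every limit point of
$(\omega_1,\omega_2)$ solves~\eqref{eq:sub}. By uniqueness, $G_1(z)$ converges
in probability to a limit $G(z)$. Since $G_1$ is the Cauchy transform of the
symmetrized empirical measure of singular values, this proves (a).

\paragraph{Part (b).}
The function $G=z-\omega_2$ is the Cauchy transform of the symmetrization
$\rho^s$ of $\rho$, and $|G|\le1$ by~\eqref{eq:bound}. So $\rho^s$ has the
bounded density $-\im G(y+i0)/\pi$. If a solution exists at $y$, it extends to
nearby $z$, and so $-\im G(y+i0)=v(y)$. Conversely, a boundary value of $G$
with negative imaginary part gives a solution at $y$. Thus
$G(y+i0)=H(y)-iv(|y|)$ almost everywhere, with $H$ real, odd and bounded. In
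particular, $\rho$ has density $2v/\pi$ and is supported in $[\gamma/2,\infty)$.

For a bounded odd Lipschitz function $g$, the formula~\eqref{eq:kernel} and
bounded convergence give
\begin{equation}\label{eq:hilbert}
\iint\frac{yg(y)-y'g(y')}{y^2-y'^2}\,d\rho\,d\rho
=\lim_{a\downarrow0}\iint\re\frac{g(y)-g(y')}{y-y'+ia}\,d\rho^s\,d\rho^s
=2\int gH\,d\rho .
\end{equation}
So $\mathcal J_\rho(g)=\int(2g\xi-g^2)\,d\rho$, where $\xi=2H+\gamma/y$. As
$\cG$ is dense in $L^2(\rho)$, the supremum of $\mathcal J_\rho$ is
$\int\xi^2d\rho$.

If $\gamma>0$, apply~\eqref{eq:hilbert} to a function that equals $1/y$ on the
support of $\rho$. The left side is zero, so the cross term in $\int\xi^2d\rho$
vanishes. Finally, $G$ is bounded and lies in the Hardy space $H^2$ of the
upper half-plane. So $G^3$ lies in $H^1$ and has integral zero over $\R$.
Taking imaginary parts gives $3\int H^2v\,dy=\int v^3dy$. Hence
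$4\int H^2d\rho=\frac8{3\pi}\int_0^\infty v^3dy$. \qed

\section{Proof of Lemma~\ref{lem:mono}}\label{app:mono}

We show that each of the two terms of $\Phi$ is monotone.

\paragraph{The inverse moment.}
For $a>0$, let $Q=1+\int(y^2+a^2)^{-1}d\rho$. At $z=ia$ we have
$\omega_2=iaQ$, and~\eqref{eq:sub} reads
\[
1-\frac1Q=\int\frac{d\mu(\sigma)}{a^2Q^2+\gamma Q+\sigma^2}.
\]
The left side is strictly increasing in $Q$. The right side is nonincreasing in
$Q$ and nondecreasing in $\mu$. So $Q$ is nondecreasing in $\mu$. Letting
$a\downarrow0$ shows that $\int y^{-2}d\rho$ is nondecreasing in $\mu$.

\paragraph{A comparison of angles.}
Fix the measure, and write a solution at $y>0$ as
\[
\omega_1=c-\frac\gamma{2y}+iv,\qquad\omega_2=c+\frac\gamma{2y}+iv .
\]
Since $1+S(w)=y/\omega_2$ has negative imaginary part, $\im w=2cv$ is positive.
Hence $c>0$.

We claim that $c$ increases with $y$; for symmetric matrices, the analogous
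fact is due to Biane~\cite{Biane}. Take solutions at $y>\tilde y$, with doubly
stochastic matrices $K$ and $\tilde K$. The matrix in~\eqref{eq:diff} satisfies
$|M_{ij}|\le(K_{ij}+\tilde K_{ij})/2$, so $\op M\le1$. Therefore
\[
\|\omega-\tilde\omega-(y-\tilde y)\mathbf 1\|_2\le\|\omega-\tilde\omega\|_2 .
\]
Expanding the squares gives $c-\tilde c\ge(y-\tilde y)/2$, as claimed.

For $\sigma\ge0$, let $\theta_\sigma(y)=\arg(w-\sigma^2)\in(0,\pi)$. Then
\[
\cot\theta_\sigma(y)=\frac c{2v}-\frac{v^2+\sigma^2+\gamma^2/(4y^2)}{2cv}.
\]
For fixed $v$, the right side is nondecreasing in both $c$ and $y$.
Consequently,
\begin{equation}\label{eq:angle}
y_1<y_2\ \text{ and }\ v(y_1)=v(y_2)>0
\quad\Longrightarrow\quad
\theta_\sigma(y_1)\ge\theta_\sigma(y_2)\ \text{ for all }\sigma\ge0 .
\end{equation}
If $\gamma=0$ and there is a solution at $y=0$, then $\omega_2$ is purely
imaginary, by uniqueness and the symmetry $\omega\mapsto-\bar\omega$. In that
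case $\theta_\sigma(0)=\pi$, so the conclusion of~\eqref{eq:angle} holds for
$y_1=0$ without any condition on the heights.

\paragraph{The cubic term.}
Let $\mu'=\mu-\mu_0$ and $\mu_t=\mu_0+t\mu'$ for $t\in[0,1]$. Define $v(t,y)$
and $\theta_\sigma(t,y)$ from the solutions for $\mu_t$, where $y$ ranges over
$[\gamma/2,\infty)$. By Appendix~\ref{app:limit}, the set $\{v>0\}$ is
relatively open, and the solution is smooth on it.

For each $s>0$, the set $\{v\ge s\}$ is compact. It is closed because,
by~\eqref{eq:bound}, solutions at a convergent sequence of points have a limit
point, which is again a solution. To see that it is bounded, note that
\[
v=-\im\int(\omega_1-\sigma^2/\omega_2)^{-1}d\mu_t .
\]
On this set, the integrand has modulus at most $1/s$ and tends to zero
pointwise as $y\to\infty$. As $\mu_t\le\mu$, dominated convergence rules out
$y\to\infty$. It also follows that $v$ is continuous.

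On $\{v>0\}$, consider the potential
\[
\Psi(t,y)=\im\Big[\int\log\frac{\omega_1\omega_2-\sigma^2}{1+\sigma^2}\,
d\mu_t(\sigma)+\gamma\log\omega_2+(y-\omega_1)(y-\omega_2)\Big],
\]
with arguments taken in $(0,2\pi)$. By~\eqref{eq:sub} and~\eqref{eq:sub2}, the
partial derivatives of the bracket in $\omega_1$ and $\omega_2$ vanish at the
solution. Hence $\partial_y\Psi=-2v$ and
$\partial_t\Psi=\bar\theta:=\int\theta_\sigma\,d\mu'(\sigma)$. Equating the
mixed partial derivatives gives the conservation law
\[
2\,\partial_tv=-\partial_y\bar\theta .
\]
Fix $s>0$. Since $(v-s)_+^2=2\int_s^\infty(u-s)\,\mathbf 1\{v>u\}\,du$,
\begin{align*}
\frac d{dt}\int(v-s)_+^3\,dy
&=-\frac32\int(v-s)_+^2\,\partial_y\bar\theta\,dy\\
&=3\int_s^\infty(u-s)\sum_{(y_1,y_2)}
\big[\bar\theta(t,y_1)-\bar\theta(t,y_2)\big]\,du ,
\end{align*}
where the sum runs over the component intervals of $\{y:v(t,y)>u\}$. The
interchanges are justified by smoothness on the compact set $\{v\ge s\}$.

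At the ends of each component, $v(t,y_1)=v(t,y_2)=u$, unless $\gamma=0$ and
$y_1=0$. Since $\mu'\ge0$, every summand is nonnegative by~\eqref{eq:angle} and
the remark after it. Thus $\int(v(1,y)-s)_+^3dy\ge\int(v(0,y)-s)_+^3dy$, and
letting $s\downarrow0$ completes the proof. \qed

\end{document}
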